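# Optimal rates for PAC-Bayesian AUC scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an oracle inequality for a Gibbs posterior built on the AUC risk over sparse linear scores. It needs no margin assumption: its remainder is an explicit functional of a *margin profile*, which is defined for every distribution. This functional is the minimax rate for every profile, up to universal constants. Under the Mammen–Tsybakov assumption imposed on all scores, the optimal rate is $(d/n)^{2\kappa/(4\kappa-3)}$, polynomially faster than the classification rate $(d/n)^{\kappa/(2\kappa-1)}$ that had been conjectured optimal for ranking. When the assumption is imposed on linear scores only, the optimal rate is $(d\log(n/d)/n)^{\kappa/(2\kappa-1)}$. One estimator attains all these rates and their sparse versions, without knowing the margin parameters or the sparsity.

## 1 Introduction

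In bipartite ranking, binary labels are used to learn a score that places positive instances above negative ones. The usual criterion is the AUC, or equivalently the probability of misordering a pair. Its empirical version is discontinuous, which makes Gibbs posteriors a natural tool.

Ridgway, Alquier, Chopin and Liang (2014), henceforth RACL, analysed such posteriors for linear scores. Under a density assumption and a margin assumption with exponent $\kappa=1$, they bound the excess risk by twice that of any $k$-sparse score plus $O(k\log(nd)/n)$. Their temperature depends on the margin constant. Without a margin assumption they obtain $O(\sqrt{d\log n/n})$. They conjecture that the classification rate $(d/n)^{\kappa/(2\kappa-1)}$ is optimal for ranking.

The exponent $\kappa/(2\kappa-1)$ also appears in Robbiano (2013) and Guedj and Robbiano (2018), who impose the margin assumption on all scores. Other PAC-Bayesian ranking bounds are due to Li, Jiang and Tanner (2013) and Alquier, Ridgway and Chopin (2016). Clémençon, Lugosi and Vayatis (2008) showed that fast ranking rates are governed by the Hájek projection of the loss. They controlled this projection under a noise condition required at every point.

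We start from the same projection, and split it into layers according to how crowded the values of the regression function are around each pair. The resulting bound applies to every distribution. It recovers the rates of RACL and improves the exponent of Robbiano and Guedj to $2\kappa/(4\kappa-3)$. Section 3 gives matching lower bounds, logarithms included. Proofs are in the appendix.

## 2 Theoretical bounds for the Gibbs posterior

### 2.1 Notations

We observe $n\ge4$ independent copies of $Z=(X,Y)\sim P$, with values in $\mathbb R^d\times\{-1,1\}$. Primes denote independent copies. Let $\sigma(x)=\mathbb E(Y|X=x)$ and $\eta=(1+\sigma)/2$. For a score $s$, put
$$\ell_s(z,z')=\mathbf 1\{y\ne y'\}\,\frac{1-y\,\mathrm{sgn}(s(x)-s(x'))}2,\qquad R(s)=\mathbb E\,\ell_s(Z,Z'),\qquad \mathcal E(s)=R(s)-R(\sigma).$$
A tie thus costs $1/2$. Let $f_s=\ell_s-\ell_\sigma$. We identify $\theta\neq0$ with the score $\langle\theta,\cdot\rangle$. For a distribution $\rho$ on such vectors, $R(\rho)$, $\mathcal E(\rho)$ and $f_\rho$ denote $\rho$-averages. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

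Take two disjoint subsamples of size $N=\lfloor n/2\rfloor$. Let $R_N(s)$ and $R'_N(s)$ be the averages of $\ell_s$ over pairs of distinct observations in the first and in the second.

The prior $\pi_K$ draws a support of size $K$ uniformly and puts independent standard Gaussian coordinates on it. It is a spike and slab prior with Dirac spikes, conditioned to have $K$ slabs. Define
$$\pi_{K,\gamma}(\mathrm d\theta)\propto e^{-\gamma R_N(\theta)}\pi_K(\mathrm d\theta).$$
For $\gamma=\infty$, this is $\pi_K$ conditioned on the set where $R_N$ equals its essential infimum. Our estimator $\hat\pi$ is the posterior $\pi_{K,\gamma}$ with the smallest average of $R'_N$, where $K$ ranges over $d$ and the powers of two $1,2,4,\dots$ below $d$.

For a sparsity level $k\le d$ and a confidence level $\varepsilon\in(0,1]$, write
$$\lambda=\frac kn,\qquad \tau^2=\frac{k\log(ed/k)+\log(1/\varepsilon)}n,\qquad \Lambda=\tau^2+\lambda\log\Big(1+\frac1\lambda\Big).$$

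### 2.2 Assumptions and general results

We first recall the two assumptions of RACL.

**Definition 2.1.** **Dens**$(c)$ holds if $\mathbb P(\langle X-X',\theta\rangle\ge0\ge\langle X-X',\theta'\rangle)\le c\|\theta-\theta'\|$ for all unit vectors $\theta,\theta'$. For $\kappa\in[1,\infty)$ and $C\ge1$, **MA**$(\kappa,C)$ holds if $\mathrm{Var}\,f_\theta(Z,Z')\le C\,\mathcal E(\theta)^{1/\kappa}$ for all $\theta\ne0$.

The next definition places no restriction on $P$.

**Definition 2.2 (margin profile).** With the conventions $0/0=1$ and $\sup\emptyset=0$, let
$$M(x,x')=\frac{|\sigma(x)-\sigma(x')|}{1-\sigma(x)\sigma(x')},\qquad G_z(t)=\mathbb P\big(Y'\ne y,\ M(x,X')\le t\big),$$
$$F_r(z)=\sup\{G_z(t):\ t\ge0,\ G_z(t)>rt\}.$$
The margin profile of $P$ is $V_P(r)=\mathbb E\,F_r(Z)^2$ for $r\ge1$, and $V_P(r)=1$ for $0<r<1$.

Here $M$ is the margin of a pair, given that its labels differ. The quantity $F_r(z)$ is the largest mass of opponents of $z$ packed around it with density above $r$. The profile is nonincreasing and depends only on the law of $\sigma(X)$. To a nonincreasing function $V$ we associate the rate
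$$\Psi(V)=\inf_{r\ge1}\Big\{r\tau^2+\frac{V(r)}r\Big\}+\lambda\int_0^\infty\log\Big(1+\frac{V(r)}{\lambda r^2}\Big)\mathrm dr .$$

In the next two statements, $\psi$ may be either of the following:

* $\psi=\Psi(V_P)$, for arbitrary $P$;
* $\psi=(C\Lambda)^{\kappa/(2\kappa-1)}$, if **MA**$(\kappa,C)$ holds.

We set $\Delta_k(x)=\min\{\tau,\ \psi+\sqrt{\psi x}\}$.

**Lemma 2.1.** *Consider either (a) all distributions $\rho$ carried by $2k$-sparse vectors, or (b) a fixed list of at most $2+\log_2d$ distributions. With probability at least $1-\varepsilon/2$, all of them satisfy*
$$|R_N(\rho)-R_N(\sigma)-\mathcal E(\rho)|\lesssim\Delta_k(\mathcal E(\rho)).$$

**Theorem 2.2.** *Let $\gamma\in[n,\infty]$, and assume **Dens**$(c)$ if $\gamma<\infty$. There is a universal constant $\alpha$ such that, for every $\varepsilon$, with probability at least $1-\varepsilon$,*
$$R(\hat\pi)\le\inf_{1\le\|\theta_0\|_0\le k\le d}\Big\{R(\theta_0)+\alpha\,\Delta_k(\mathcal E(\theta_0))+\alpha\,\frac{k\log(1+c)}\gamma\Big\}.$$
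*The last term is absent when $\gamma=\infty$.*

Apart from the last term, this gives $\mathcal E(\hat\pi)\le(1+\delta)\mathcal E(\theta_0)+O(\psi/\delta)$ for all $\delta\in(0,1]$.

Under **MA**$(1,C)$, we obtain the bound of Theorem 2.5 of RACL with $1+\delta$ in place of $2$, with $\log(e^2nd/k^2)$ in place of $\log(nd)$, and without knowing $C$. The choice $k=d$ covers their Theorems 2.3 and 2.4, and removes the logarithm from the latter. For $k=d$ the selection step is not needed, so the bound also holds for their Gaussian-prior posterior at any $\gamma\ge n$.

RACL count a tie as correct. Under **Dens**$(c)$ this affects only $\ell_\sigma$, and our argument under **MA** applies unchanged with their convention.

The bound under **MA** combines known techniques: localisation (Massart and Nédélec, 2006; Giné and Koltchinskii, 2006), the Hoeffding decomposition (Clémençon et al., 2008), and hold-out (Massart, 2007). The new part of Theorem 2.2 is the bound with $\Psi(V_P)$, which we now specialise. Below, $\gamma$ is as in Theorem 2.2, infima run over the same set, and constants may also depend on $c$ when $\gamma<\infty$.

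### 2.3 Margin assumption on all scores

**Definition 2.3.** For $\kappa\in[2,\infty)$ and $C\ge1$, **GMA**$(\kappa,C)$ holds if $\sigma(X)$ has no atom and every score $s$ satisfies
$$\mathbb P\big[(s(X)-s(X'))(\sigma(X)-\sigma(X'))<0\big]\le C\,\mathcal E(s)^{1/\kappa}.$$

This is the margin assumption of Guedj and Robbiano (2018), with ties in $\sigma$ explicitly excluded. Under **Dens**$(c)$ it implies **MA**$(\kappa,C)$.

**Theorem 2.3.** *Assume **GMA**$(\kappa,C)$. There is $\alpha=\alpha(\kappa,C)$ such that, with probability at least $1-\varepsilon$,*
$$R(\hat\pi)\le\inf\Big\{R(\theta_0)+\alpha\sqrt{\psi\,\mathcal E(\theta_0)}+\alpha\psi\Big\},\qquad\psi=\Big(\frac{k\log(ed/k)+\log(1/\varepsilon)}n\Big)^{\frac{2\kappa}{4\kappa-3}}.$$

The remainder of Guedj and Robbiano is of order $n^{-\kappa/(2\kappa-1)}$, up to complexity terms. Our exponent is larger for every $\kappa$. At $\kappa=2$, for example, $n^{-2/3}$ becomes $n^{-4/5}$. There is also no factor $\log n$. In classification, that factor was removed by Hanneke, Wang and Xu (2026), using a related separation of noise levels.

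### 2.4 Fast rates from a bounded density

**Theorem 2.4.** *Assume that $\eta(X)$ has a density bounded by $b$. There is a constant $\alpha$ such that, with probability at least $1-\varepsilon$,*
$$R(\hat\pi)\le\inf\Big\{R(\theta_0)+\alpha\sqrt{b\Lambda\,\mathcal E(\theta_0)}+\alpha\,b\Lambda\Big\}.$$

Take for instance a standard Gaussian $X$ with $d\ge2$, and $\sigma(x)=\tanh\langle\theta^*,x\rangle$. At a small angle $\phi$ from $\theta^*$, the variance of $f_\theta$ is of order $\phi$, while $\mathcal E(\theta)=O(\phi^2)$. So **MA**$(1,C)$ fails and RACL give only their slow rate, whereas Theorem 2.4 gives $k\log(nd)/n$.

Under the same hypothesis, Corollary 8 of Clémençon et al. (2008) gives $b\delta^{-1}(d\log n/n)^{1/(1+\delta)}$ for $\delta\in(0,1)$. Even the best choice of $\delta$ leaves an extra logarithm.

## 3 Matching lower bounds

In this section $4\le k\le d$, and $\tau,\Lambda,\Psi$ are evaluated at $\varepsilon=1$. Given an assumption $\mathbf H$, let
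$$\mathfrak R(\mathbf H)=\inf_{\hat s}\sup_P\mathbb E\,\mathcal E(\hat s).$$
The infimum is over all estimators, possibly nonlinear or randomised. The supremum is over the laws that satisfy $\mathbf H$ and have $\mathcal E(\theta)=0$ for some $k$-sparse $\theta$.

**Theorem 3.1.** *Let $V:(0,\infty)\to[0,1]$ be nonincreasing and equal to $1$ on $(0,16]$. If $\tau\le1/16$, then $\mathfrak R(V_P\le V)\asymp\Psi(V)$, with universal constants.*

For $V=\mathbf 1_{(0,8b]}$ with $b\ge2$, the laws used in the proof satisfy the hypothesis of Theorem 2.4. That theorem is therefore optimal for each fixed $b\ge2$.

**Theorem 3.2.** *Let $C\ge22$, and let $\tau$ be smaller than a constant depending on $\kappa$. Up to constants depending on $\kappa$ and $C$,*
$$\mathfrak R(\mathbf{GMA}(\kappa,C))\asymp\Big(\frac{k\log(ed/k)}n\Big)^{\frac{2\kappa}{4\kappa-3}}\quad(\kappa\ge2),\qquad\mathfrak R(\mathbf{MA}(\kappa,C))\asymp\Lambda^{\frac\kappa{2\kappa-1}}\quad(\kappa\ge1).$$

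Take $k=d$. Under **MA**, the conjecture of RACL has the right exponent but misses a necessary factor $\log(n/d)$. Under **GMA**, the conjectured exponent is not optimal. In classification with bounded noise, the need for a logarithm over rich classes was shown by Massart and Nédélec (2006). Our constructions borrow their idea of rare perturbations.

## 4 Conclusion

The margin profile determines the minimax AUC rate for sparse linear scores, and a Gibbs posterior attains that rate adaptively. Our lower bounds use laws that do not satisfy **Dens**$(c)$, an assumption the upper bounds do not need at $\gamma=\infty$. We leave open whether a fixed $c$ permits a further gain. We also make no claim about the cost of sampling from $\hat\pi$.

## A Upper bounds

Let $g_s(x,x')=\frac12|\mathrm{sgn}(\sigma(x)-\sigma(x'))-\mathrm{sgn}(s(x)-s(x'))|$, so that $|f_s|=\mathbf 1\{y\ne y'\}g_s$. Write $\eta,\eta'$ for $\eta(X),\eta(X')$. Since $\mathbb P(Y\ne Y'|X,X')=(1-\sigma(X)\sigma(X'))/2$, conditioning on $(X,X')$ gives
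$$\mathcal E(s)=\mathbb E\big[|\eta-\eta'|\,g_s\big]=\mathbb E\big[M|f_s|\big],\qquad M\ge|\eta-\eta'|.\tag{1}$$

All upper bounds are trivial if $\tau>1$, so assume $\tau\le1$. For both choices of $\psi$ we then have
$$\lambda\le\tau^2\le\Lambda\lesssim\min(\tau,\psi)=\Delta_k(0).\tag{2}$$
This uses $\log(1+x)\le\sqrt x$, and the fact that $V_P=1$ on $(0,1)$. Norms without a subscript are in $L^2(P)$, and $P_N$ is the empirical measure.

### A.1 Proof of Lemma 2.1

**Reduction.** In case (a), let $\mathcal F$ consist of the $f_\theta$ with $\theta$ supported in a given set of size $\min(2k,d)$. Point masses suffice here, because $\Delta_k$ is concave. In case (b), let $\mathcal F$ be a singleton $\{f_\rho\}$.

In either case there are at most $(ed/k)^{2k}$ such classes. It is therefore enough to treat one of them with failure probability $O(e^{-t})$, where $t$ is a large universal multiple of $n\tau^2$.

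Each $f\in\mathcal F$ is symmetric, bounded by $1$, and zero when $y=y'$. By (1), $\mathbb E[M|f|]\le\mathcal E_f:=\mathbb Ef$. Halfspaces on the given support have VC dimension at most $2k$. By Haussler (1995), for every probability $Q$ on pairs and every $u\le1$, the class $\mathcal F$ is covered by $(A/u)^{Ak}$ balls of radius $u$ in $L^2(Q)$, with $A$ universal.

By Hoeffding's decomposition, the deviation to be bounded is
$$2(P_N-P)\,\mathbb Ef(\cdot,Z')+W_f,$$
where $W_f$ is a degenerate U-statistic.

**The degenerate part.** Let $p\ge2$. Decoupling (de la Peña and Giné, 1999, Theorem 3.1.1) and two symmetrisations give
$$\Big\|\sup_f|W_f|\Big\|_p\lesssim N^{-2}\Big\|\sup_f\Big|\sum_{i\ne j}\epsilon_i\epsilon_j'f(Z_i,Z_j')\Big|\Big\|_p,$$
with independent random signs $\epsilon_i,\epsilon'_j$. By Khintchine's inequality applied twice, $\|\sum\epsilon_i\epsilon'_ja_{ij}\|_p\le p(\sum a_{ij}^2)^{1/2}$. The maximum of $m$ such sums therefore has $L^p$ norm $\lesssim(p+\log m)\max(\sum a_{ij}^2)^{1/2}$.

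Chaining conditionally on the points bounds the display by a constant times $N^{-1}\sum_{l\ge0}2^{-l}(p+k(l+1))$. Markov's inequality with $p=t$ then gives $\sup_f|W_f|\lesssim\tau^2$, with probability at least $1-e^{-t}$.

**One layer.** For a set of pairs $\mathcal N\subset\{y\ne y'\}$, put
$$h_f(z)=\mathbb E[f\mathbf 1_{\mathcal N}(z,Z')],\qquad F(z)=\mathbb P((z,Z')\in\mathcal N).$$
We claim that for fixed $v>0$ and $x\ge1$, with probability at least $1-e^{-x}$, all $f\in\mathcal F$ satisfy
$$|(P_N-P)h_f|\lesssim(\|h_f\|+v)\delta+\delta^2,\qquad\delta^2=\frac{k\log(e+\|F\|/v)+x}n.\tag{3}$$

The function $F\le1$ is an envelope for the $h_f$. For any probability $Q$, Cauchy–Schwarz gives
$$\|h_f-h_{\tilde f}\|_{L^2(Q)}\le\|F\|_{L^2(Q)}\|f-\tilde f\|_{L^2(\tilde Q)},\qquad\tilde Q\propto F(z)\mathbf 1_{\mathcal N}(z,z')Q(\mathrm dz)P(\mathrm dz').$$
So the $h_f$ have covering numbers at most $(A/u)^{Ak}$ at radius $u\|F\|_{L^2(Q)}$.

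For such a class and $\varsigma\le\|F\|$, Corollary 5.1 of Chernozhukov et al. (2014) states that
$$\mathbb E\sup_{\|h_f\|\le\varsigma}|(P_N-P)h_f|\lesssim\varsigma\sqrt{\frac{k\log(A\|F\|/\varsigma)}N}+\frac{k\log(A\|F\|/\varsigma)}N.$$
By Bousquet (2002), with probability at least $1-e^{-x}$ the supremum is at most twice its mean plus $O(\varsigma\sqrt{x/N}+x/N)$. Apply this with $\varsigma=\min(2^lv,\|F\|)$ for $l\ge0$. There are $O(\log(e+\|F\|/v))$ distinct values, and a union bound proves (3).

**The bound $\tau$, and the bound under MA.** Take $\mathcal N=\{y\ne y'\}$. With $v=1$, (3) gives $O(\tau)$.

Under **MA**, Jensen's inequality gives $\|h_f\|^2\le\mathbb Ef^2\le2C\mathcal E_f^{1/\kappa}$. With $v=\sqrt\lambda$, (3) then gives a constant times
$$\sqrt{C\Lambda}\,\mathcal E_f^{1/(2\kappa)}+\Lambda=\psi^{1-1/(2\kappa)}\mathcal E_f^{1/(2\kappa)}+\Lambda\lesssim\psi+\sqrt{\psi\mathcal E_f}.$$

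**The bound with the profile.** Now let $\psi=\Psi(V_P)$. Choose an integer $J\ge0$ such that $2^J\tau^2+2^{-J}V_P(2^J)\le3\psi$. Define the decreasing sets
$$\mathcal N_{-1}=\{y\ne y'\},\qquad\mathcal N_j=\{y\ne y',\ G_z(M(x,x'))>2^jM(x,x')\}\quad(j\ge0).$$
For $j\ge0$, the definition of $F_r$ gives $\mathbb P((z,Z')\in\mathcal N_j)\le F_{2^j}(z)$. Hence, for all $j\ge-1$, the envelope of any subset of $\mathcal N_j$ has squared norm at most $V_P(2^j)$.

Partition $\mathcal N_{-1}$ into $\mathcal N_J$ and the layers $\mathcal L_j=\mathcal N_{j-1}\setminus\mathcal N_j$, $0\le j\le J$. By (3) with $v=\|F\|$, the contribution of $\mathcal N_J$ is $\lesssim\tau\sqrt{V_P(2^J)}+\tau^2\lesssim\psi$.

Let $h_j$ be the function $h_f$ attached to $\mathcal L_j$, and let $\mathcal E_j=\mathbb E[M|f|\mathbf 1_{\mathcal L_j}]$, so that $\sum_j\mathcal E_j\le\mathcal E_f$. Fix $z$ and put $a(z')=|f|\mathbf 1_{\mathcal L_j}(z,z')$. By symmetry,
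$$\begin{aligned}h_j(z)^2&\le2\,\mathbb E\big[a(Z')a(Z'')\mathbf 1\{M(x,X'')\le M(x,X')\}\big]\\&\le2\,\mathbb E\big[a(Z')G_z(M(x,X'))\big]\le2^{j+1}\mathbb E\big[a(Z')M(x,X')\big].\end{aligned}$$
The last step uses $\mathcal L_j\cap\mathcal N_j=\emptyset$. Hence $\|h_j\|^2\le2^{j+1}\mathcal E_j$.

Apply (3) to $\mathcal L_j$ with $v_j=2^j\sqrt\lambda$ and $x_j=t+J-j$. The failure probabilities sum to $O(e^{-t})$. We have $v_j\le2^j\delta_j$ and
$$\delta_j^2\lesssim\tau^2+\frac{J-j}n+\lambda\log\Big(1+\frac{V_P(2^{j-1})}{\lambda4^j}\Big).$$
The logarithm is at most the integrand in $\Psi(V_P)$ throughout $[2^{j-2},2^{j-1}]$. Therefore $\Sigma:=\sum_{j\le J}2^j\delta_j^2\lesssim\psi$. By Cauchy–Schwarz, the layers together contribute a constant times
$$\sum_j\big(\sqrt{2^j\mathcal E_j}\,\delta_j+2^j\delta_j^2\big)\le\sqrt{\mathcal E_f\Sigma}+\Sigma\lesssim\sqrt{\psi\mathcal E_f}+\psi.\qquad\square$$

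### A.2 Proof of Theorem 2.2

The right-hand side is deterministic. By continuity of probability along a minimising sequence, it suffices to treat a fixed pair $(k,\theta_0)$. Put
$$x_0=\mathcal E(\theta_0),\qquad\Gamma=\Delta_k(x_0)+k\log(1+c)/\gamma.$$
Choose $K\in[k,2k]$ among the candidate sizes, and a set $I$ of size $K$ containing the support of $\theta_0$.

We first find a non-random $\rho$, carried by vectors supported in $I$, such that
$$\mathcal E(\rho)\le x_0+O(\Gamma),\qquad R_N(\pi_{K,\gamma})\le R_N(\rho)+O(\Gamma).\tag{4}$$

*Case $\gamma<\infty$.* As in RACL, we localise the prior. Let $\rho$ be $\pi_K$ conditioned on having support $I$ and direction within distance $\zeta=\lambda/(1+c)$ of $\theta_0/\|\theta_0\|$. By **Dens**$(c)$, $\mathcal E(\rho)\le x_0+2c\zeta\le x_0+2\lambda$.

The unit sphere of $\mathbb R^K$ is covered by $(3/\zeta)^K$ caps of radius $\zeta$. So the Kullback–Leibler divergence satisfies
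$$\mathcal K(\rho,\pi_K)\le K\log(ed/K)+K\log(3/\zeta)\lesssim n\Lambda+k\log(1+c).$$
The Gibbs posterior minimises $R_N(\cdot)+\mathcal K(\cdot,\pi_K)/\gamma$. Since $\gamma\ge n$, (4) follows from (2).

*Case $\gamma=\infty$.* Let $\rho$ be the point mass at $\theta_0$. Pick $v\in\mathbb R^I$ that is orthogonal to no nonzero vector $(X_i-X_j)_I$. For small $\zeta$, the two values $R_N(\theta_0\pm\zeta v)$ average to $R_N(\theta_0)$, and $R_N$ is constant near each of these points in $\mathbb R^I$. Hence $R_N(\pi_{K,\infty})\le R_N(\theta_0)$, which gives (4).

To conclude, note that for $\beta\ge1$ and $y\ge0$,
$$\beta\Delta_k(x_0+y)\le\beta\Delta_k(x_0)+\beta\min(\tau,\sqrt{\psi y})\le2\beta^2\Gamma+y/2.\tag{5}$$
Put $y=(\mathcal E(\pi_{K,\gamma})-x_0)_+$. On the event of Lemma 2.1(a), (4) and (5) give $y\le O(\Gamma)+y/2$. Thus $\mathcal E(\pi_{K,\gamma})\le x_0+O(\Gamma)$.

Now condition on the first subsample, and apply Lemma 2.1(b) to the candidate posteriors on the second. Since $R'_N(\hat\pi)\le R'_N(\pi_{K,\gamma})$, the same argument gives $\mathcal E(\hat\pi)\le x_0+O(\Gamma)$. $\square$

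### A.3 Proof of Theorem 2.3

Constants here depend on $\kappa$ and $C$. Let $a=1/(\kappa-1)\le1$ and $t>0$. Put $p_i=\mathbb P(it\le\eta<(i+1)t)$ and $S_t=\sum_ip_i^2$.

The score $2t\lfloor\eta/t\rfloor-\eta$ reverses the order inside each of these bins and preserves it between bins. It inverts pairs of total mass $S_t$, and its excess risk is at most $tS_t$. So **GMA** gives $S_t\le C(tS_t)^{1/\kappa}$, that is, $S_t\lesssim t^a$.

By (1), $G_z(t)$ is at most the mass of the bin of $\eta(x)$ and its two neighbours. Hence
$$\sup_zG_z(t)\le3\sqrt{S_t}\lesssim t^{a/2},\qquad\mathbb E\,G_Z(t)\le3S_t\lesssim t^a.$$
By the first bound, $G_z(t)>rt$ forces $t\le t_r$, where $t_r\asymp r^{-2/(2-a)}$. So $F_r(z)\le G_z(t_r)$, and
$$V_P(r)\lesssim t_r^{3a/2}\asymp r^{-\beta},\qquad\beta=\frac3{2\kappa-3}.$$
Take $r=\tau^{-2/(2+\beta)}$ in the infimum, and substitute $r=\lambda^{-1/(2+\beta)}u$ in the integral. As $\int_0^\infty\log(1+u^{-2-\beta})\,\mathrm du<\infty$, we get $\Psi(V_P)\lesssim(\tau^2)^{(1+\beta)/(2+\beta)}$. This exponent equals $2\kappa/(4\kappa-3)$. Apply Theorem 2.2. $\square$

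### A.4 Proof of Theorem 2.4

By (1), $G_z(t)\le2bt$, so $V_P(r)=0$ for $r\ge2b$. Since $b\ge1$,
$$\Psi(V_P)\le2b\tau^2+\lambda\int_0^{2b}\log\Big(1+\frac1{\lambda r^2}\Big)\mathrm dr\lesssim b\Lambda.$$
Apply Theorem 2.2. $\square$

## B Lower bounds

The upper bounds in Section 3 follow by taking $\gamma=\infty$ and integrating over $\varepsilon$. Indeed $\hat\pi$ does not depend on $\varepsilon$, and each $\psi$ is at most $1+\log(1/\varepsilon)$ times its value at $\varepsilon=1$.

We use Fano's inequality in the following form. Let $v_1,\dots,v_q$ be independent and uniform on $B$ values, let the sample have law $\mathbb P_v$, and let $\mathbb P_0$ be any law. The expected fraction of coordinates on which a decoder errs is at least
$$1-\frac{\max_v\mathcal K(\mathbb P_v,\mathbb P_0)/q+\log2}{\log B}.\tag{6}$$
We also use that the divergence between Bernoulli laws with parameters $p,p'\in[1/4,3/4]$ is at most $6(p-p')^2$.

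### B.1 Models with groups

Fix a law of $X$ made of groups $0,\dots,J$, of masses $m_j$ with $\sum_jm_j\le1/2$, and a remainder. Suppose that each score in a family $(\theta_\omega)$ is atomless and ranks the groups from bottom to top in this order, with the remainder on top. Let $u_\omega(x)=\mathbb P(\langle\theta_\omega,X\rangle\le\langle\theta_\omega,x\rangle)$.

Given $b_0\ge\dots\ge b_J\ge2$, let $\eta_\omega$ be the continuous piecewise linear function of $u_\omega$ that starts at $1/4$, has slope $1/b_j$ on group $j$, and has slope $1/2$ on the remainder. Then $\eta_\omega\in[1/4,3/4]$, and $\theta_\omega$ has zero excess risk under the resulting law $P$. We claim that
$$V_P(r)\le12\,m(r)^3\quad\text{for }r\ge8,\qquad\text{where }m(r)=\sum_{j:\,4b_j>r}m_j.\tag{7}$$

The law $\nu$ of $\eta_\omega(X)$ has density at most $r/4$ outside an initial interval $D$ of mass $m(r)$. Suppose $G_z(t)>rt$, and let $I=[\eta_\omega(x)-t,\eta_\omega(x)+t]$. Then
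$$\nu(I)\ge G_z(t)>rt\ge2\nu(I\setminus D).$$
So $I$ meets $D$, and $\nu(I)\le2m(r)$. Thus $F_r(z)\le2m(r)$, and $F_r(z)=0$ unless $u_\omega(x)\le3m(r)$. This proves (7).

**Lemma B.1.** *There is a universal $a_0\in(0,1]$ with the following property. If $m\le1/2$, $b\ge2$ and $m^3/b^2\le a_0\tau^2$, there is a model with one group of parameters $(m,b)$ and $k$-sparse vectors $\theta_\omega$ whose minimax excess risk is $\gtrsim m^3/b$.*

*Proof.* In the group let $X=(0,\xi)$, with $\xi$ uniform on the unit sphere of $\mathbb R^{d-1}$. In the remainder let $X=(U,0)$, with $U$ uniform on $[2,3]$.

Take $\theta_\omega=(1,\omega)$, where $\omega$ ranges over a set $\Omega$ of $(k-1)$-sparse unit vectors at mutual distance at least $1/2$, with $|\Omega|\ge4$ and $\log|\Omega|\gtrsim n\tau^2$. To get such a set, apply the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) with weight $\min(k-1,\lfloor(d-1)/4\rfloor)$, normalise, and add the opposite vectors. If $d=4$, signed basis vectors suffice.

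The divergence between two sample laws is at most $6nm(m/b)^2$. For small $a_0$, (6) shows that every decoder of $\omega$ errs with probability at least $1/4$.

Let $D_\omega(s)$ be the mean of $g_s$ under $\omega$, given that both points lie in the group. By rotation invariance,
$$D_\omega(s)+D_{\omega'}(s)\ge\frac{\angle(\omega,\omega')}\pi\ge\frac1{2\pi}\qquad(\omega\ne\omega').$$
Decode by minimising $D_\omega(\hat s)$. An error then implies $D_\omega(\hat s)\ge1/(4\pi)$ for the true $\omega$.

Within the group, $|\eta-\eta'|$ has density at most $2b/m$. So (1) gives $\mathcal E(s)\ge m^2\cdot\frac m{4b}D_\omega(s)^2$, and the lemma follows. $\square$

### B.2 Proof of Theorem 3.1

**The infimum term.** Call it $\Psi_1$. Let $r^*=\sup\{r:V(r)\ge r^2\tau^2\}\in[16,1/\tau]$. Evaluating at $2r^*$ gives $\Psi_1\le4r^*\tau^2$.

Take $b=r^*/8$ and $m^3=a_0b^2\tau^2\le1/64$. Then $V(4b)\ge16b^2\tau^2\ge12m^3$, so $V_P\le V$ by (7). Lemma B.1 gives $\mathfrak R\gtrsim b\tau^2\gtrsim\Psi_1$.

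**Discretising the integral.** Let $L(r)=\log(1+V(r)/(\lambda r^2))$. Let $L_0$ be a large universal constant, and put
$$L_j=2^jL_0,\qquad r_j=\sup\{r:L(r)\ge L_j\}.$$
Let $J$ be the last index with $L_J\le L(16)$, so that $r_j\ge16$ for $j\le J$. Since $L(r)\le L(16)+2\log(16/r)$ on $(0,16]$, integration over level sets gives
$$\int_0^\infty L\le32+\int_0^\infty\min(L,L_0)+\sum_{j=0}^Jr_jL_j.$$
The sum is empty if $L(16)<L_0$. For every $r\ge1$ we have $\lambda\int\min(L,L_0)\le L_0\lambda r+V(r)/r$. So the first two terms, multiplied by $\lambda$, are $\lesssim\Psi_1$. It remains to prove $\mathfrak R\gtrsim\lambda\sum_jr_jL_j$.

**The groups.** Take $b_j=r_j/8$ and $m_j^3=\lambda b_j^2e^{L_j/2}$. From $L(4b_j)\ge L_j$ we get $m_j\le V(4b_j)^{1/3}e^{-L_j/6}$. For large $L_0$, it follows that $\sum_jm_j\le1/3$ and $m(r)\le V(r)^{1/3}/3$. By (7), $V_P\le V$.

**A tree of hypotheses.** Build a tree whose root lies at level $-1$, and in which each node of level $j-1$ has $B_j=\lfloor e^{L_j/16}\rfloor$ children, for $0\le j\le J$. Level $j$ has $H_j=B_0\cdots B_j\le e^{L_j/8}$ nodes.

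Number the leaves so that those below any node $\nu$ form an interval of integers $[l,l']$. The polynomial
$$Q_\nu(x)=8(x-l+\tfrac12)(l'+\tfrac12-x)$$
is at least $2$ on these leaves and at most $-2$ on the others.

After the first coordinate, reserve $q=\lfloor(k-1)/3\rfloor\ge k/6$ blocks of three coordinates. Put
$$p_j=L_je^{-L_j/2}/7200,\qquad\varphi_j=H_jp_j\le L_je^{-3L_j/8}\le1/2.$$
A point of group $j$ has first coordinate $jT+U$, where $U$ is uniform on $[0,1]$ and $T$ is large enough to separate the groups. Its other coordinates are drawn independently of $U$:

* With probability $1-\varphi_j$ they all vanish. Call such a point *static*.
* For each block $i$ and node $\nu$ of level $j$, with probability $p_j/q$, block $i$ holds the coefficients of $Q_\nu$ and the other coordinates vanish. Say that such a point has *type* $(i,\nu)$.

The remainder consists of points $((J+1)T+U,0)$.

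A hypothesis is a list $\omega$ of $q$ leaves, drawn uniformly. The vector $\theta_\omega$ has first coordinate $1$, equals $(1,\omega_i,\omega_i^2)$ on block $i$, and vanishes elsewhere. A point of type $(i,\nu)$ is *raised* above the static points of its group if $\omega_i$ lies below $\nu$. Otherwise it is *lowered* beneath them. The raised fraction of group $j$ is always $p_j$. Hence $\eta_\omega$ does not depend on $\omega$ at static points or on the remainder.

**Information about each level.** Let $\eta_0$ take this common value at static points and on the remainder. At the other points of group $j$, let it equal the infimum of $\eta_\omega$ over the group. Then $\delta_\omega=\eta_\omega-\eta_0$ lies in $[0,m_j/b_j]$ at raised points and in $[0,\varphi_jm_j/b_j]$ at lowered points.

Let $A_j$ be the number of blocks in which $\omega$ and $\omega'$ have the same ancestor of level $j$. Since $nm_j^3/b_j^2=ke^{L_j/2}$, for large $L_0$ we have
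$$6n\,\mathbb E[\delta_\omega\delta_{\omega'}]\le6k\sum_je^{L_j/2}\Big(\frac{p_jA_j}q+2p_j\varphi_j+\varphi_j^3\Big)\le q+\sum_j\frac{L_jA_j}{200}.$$
The sample laws therefore satisfy
$$\int\frac{\mathrm d\mathbb P_\omega}{\mathrm d\mathbb P_0}\frac{\mathrm d\mathbb P_{\omega'}}{\mathrm d\mathbb P_0}\,\mathrm d\mathbb P_0=\Big(1+\mathbb E\frac{\delta_\omega\delta_{\omega'}}{\eta_0(1-\eta_0)}\Big)^n\le\exp\Big(q+\sum_j\frac{L_jA_j}{200}\Big).$$

Fix $j$. Let $v$ be the list of level-$j$ ancestors of $\omega$, and let $\mathbb P_v$ be the law of the sample given $v$. Two independent leaves below $v_i$ share their ancestor of level $l>j$ with probability at most $1/B_l$. Also $L_0+\dots+L_l\le2L_l$. Average the last display over $\omega,\omega'$, drawn independently given $v$, and use $\mathcal K\le\log(1+\chi^2)$. This gives
$$\mathcal K(\mathbb P_v,\mathbb P_0)\le q+q\log\Big(e^{L_j/100}+\sum_{l>j}\frac{e^{L_l/100}}{B_l}\Big)\le q\Big(2+\frac{L_j}{100}\Big).$$
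Since $\log H_j\ge L_j/16-1$, (6) shows that every decoder of $v$ errs on at least $q/2$ blocks in expectation.

**The loss.** For a score $s$, let $\beta_{i\nu}$ be the probability that $s$ ranks a point of type $(i,\nu)$ above a static point of the same group, with ties counted as one half. Decode $v_i$ by maximising $\beta_{i\nu}$ over the nodes of level $j$.

If this decoder errs, either the raised type has $\beta_{i\nu}\le1/2$ or some lowered type has $\beta_{i\nu}\ge1/2$. In both cases $g_s$ has mean at least $1/2$ between that type and the static points. The static values of $\eta$ are uniform on an interval of length at least $m_j/(2b_j)$, and the values on that type lie on one side of this interval. By (1), these pairs contribute at least
$$\frac{m_jp_j}q\cdot\frac{m_j}2\cdot\frac{m_j}{16b_j}\gtrsim\frac{\lambda r_jL_j}q$$
to $\mathcal E(s)$. Different $(i,j)$ involve disjoint sets of pairs. Summing over them gives $\mathfrak R\gtrsim\lambda\sum_jr_jL_j$. $\square$

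### B.3 Proof of Theorem 3.2 under GMA

Let $a=1/(\kappa-1)$. Define $t$ by $t^{2+a/2}=a_0\tau^2$, and take $m=t^{a/2}/2$ and $b=m/t$. For small $\tau$ we have $b\ge2$. Lemma B.1 gives a lower bound of order
$$m^3/b=t^{1+a}/4\asymp(\tau^2)^{2\kappa/(4\kappa-3)}.$$

It remains to check **GMA**. For $x\le1$, distinguish pairs inside the group from pairs that meet the remainder:
$$\mathbb P(|\eta-\eta'|\le x)\le m^2\min(1,2x/t)+8x\le9x^a.$$
By (1), every score satisfies $\mathbb Eg_s\le9x^a+\mathcal E(s)/x$. Letting $x$ tend to $\mathcal E(s)^{1/(1+a)}$ gives $\mathbb Eg_s\le10\,\mathcal E(s)^{1/\kappa}$. $\square$

### B.4 Proof of Theorem 3.2 under MA

Let $q=\lfloor k/3\rfloor$. Define $w$ by $w^{2\kappa-1}=a_1\Lambda$, where $a_1=a_1(\kappa)\le1$ is small, and put $h=w^{\kappa-1}/8$. The law of $X$ has finite support, made of *test points*, *guards* and the origin. We use $q$ disjoint blocks of coordinates, and hypotheses $\omega\in\{1,\dots,B\}^q$.

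**Test points.** Each test point is supported in one block.

* If $d\le n$, let $B=\lfloor w^{-1/(2\kappa)}\rfloor$. Each block has three coordinates and contains the test points $(1,l,l^2)$, $1\le l\le B$. On block $i$, $\theta_\omega$ holds the coefficients of $\frac19-(x-\omega_i)^2$. Perturb these coefficients so that all test points have distinct scores, keeping the signs at the integers and half-integers of $[1,B]$.
* If $d>n$, let $B=\lfloor d/q\rfloor$. Each block has $B$ coordinates and contains the test points $\{-1,1\}^B$. Perturb their entries, keeping signs, so that all nonzero entries over all blocks are distinct. On block $i$, $\theta_\omega$ is the basis vector of index $\omega_i$.

Give all test points the same mass, chosen so that those with positive score weigh $w/q$ in each block. Their total mass $\mu$ is $Bw$ in the first case and $2w$ in the second.

We have $n\Lambda\le2k\log(e\max(n,d)/k)$. For small $\tau$ it follows, in both cases, that $B\ge16$ and
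$$\mu^{2\kappa}\le w^{2\kappa-1},\qquad n\Lambda\le A_\kappa\,q\log B,\tag{8}$$
where $A_\kappa$ does not depend on $a_1$.

**Guards.** Let $T$ be large. For each ordered pair of distinct test points $p,p'$, add a *difference guard* $T(p-p')$ of mass $\mu^{2\kappa-2}P(p)P(p')$. If $d\le n$, also add to each block the *midpoint guards* $T(1,l+\frac12,(l+\frac12)^2)$, $1\le l<B$, each of mass $w/q$. The origin receives the remaining mass, which is at least $1/2$.

**Labels.** Set $\eta_\omega(0)=1/2$, and $\eta_\omega(x)=\mathbf 1\{\langle\theta_\omega,x\rangle>0\}$ on guards. On test points set
$$\eta_\omega(x)=\tfrac12+h\,\mathrm{sgn}\langle\theta_\omega,x\rangle+\zeta\langle\theta_\omega,x\rangle,$$
with $\zeta>0$ as small as needed. For large $T$, $\eta_\omega$ is a nondecreasing function of the score, so $\mathcal E(\theta_\omega)=0$.

**Verification of MA.** Fix any $\theta$ and write $\mathcal E=\mathcal E(\theta)$. We split $\mathbb Ef_\theta^2\le\mathbb E[g_\theta\mathbf 1\{Y\ne Y'\}]$ over three kinds of pairs.

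1. *Pairs containing a guard.* Either the labels agree almost surely or $|\eta-\eta'|\ge1/4$. These pairs contribute at most $4\mathcal E$.

2. *Pairs of test points.* They contribute at most $D_1=\sum_{p\ne p'}P(p)P(p')g_\theta(p,p')\le\mu^2$. Now $g_\theta(T(p-p'),0)=g_\theta(p,p')$. Pairing the difference guards with the origin in (1) gives
$$\mathcal E\ge\mu^{2\kappa-2}D_1/2\ge D_1^\kappa/2.$$
So $D_1\le2\mathcal E^{1/\kappa}$.

3. *A test point and the origin.* These pairs contribute at most $2D_2$, where $D_2=\sum_pP(p)g_\theta(p,0)$. By (1), $\mathcal E\ge hD_2$.

   We claim that $D_2\le3w+4\mathcal E$. This is clear if $d>n$. If $d\le n$, the set where a polynomial of degree at most two is nonnegative is a union of at most two intervals. So in each block, the test points with nonnegative $\theta$-score outnumber the midpoint guards with nonnegative $\theta$-score by at most two. Each such guard, paired with the origin, adds at least $w/(4q)$ to $\mathcal E$. Hence those test points weigh at most $2w+4\mathcal E$ in total. Any other test point with $g_\theta(p,0)>0$ has positive $\theta_\omega$-score, and such points weigh at most $w$. This proves the claim.

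   If $D_2>6w$, the claim gives $D_2\le8\mathcal E$. Otherwise $D_2^\kappa\le(6w)^{\kappa-1}D_2\le8^\kappa\mathcal E$. In both cases $D_2\le8\mathcal E^{1/\kappa}$.

Adding the three contributions proves **MA**$(\kappa,22)$.

**The lower bound.** Let $\eta_0$ equal $1/2-h$ on test points, $0$ on midpoint guards, and $1/2$ elsewhere. For small $\zeta$, (8) gives
$$\mathcal K(\mathbb P_\omega,\mathbb P_0)\le n\big(25h^2w+\mu^{2\kappa}\log2\big)\le2a_1n\Lambda\le\tfrac14q\log B,$$
provided $a_1\le1/(8A_\kappa)$. By (6), every decoder errs on at least $q/2$ blocks in expectation.

For an arbitrary score $s$, the contribution of block $i$ to $\sum_pP(p)g_s(p,0)$ depends on $\omega$ only through $\omega_i$. For two different values of $\omega_i$, these contributions sum to at least $w/q$. Decode $\omega_i$ by minimising the contribution. Each error then adds at least $hw/(2q)$ to $\mathcal E(s)$. Therefore
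$$\mathfrak R(\mathbf{MA}(\kappa,C))\ge\frac{hw}4=\frac{(a_1\Lambda)^{\kappa/(2\kappa-1)}}{32}.\qquad\square$$
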